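# A Necessary and Sufficient Empirical Condition for Sufficient Cause Interactions in Ordered Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when a table of identified risks forces a sufficient cause interaction among $m\ge2$ binary exposures. Any subset of the exposures may be assumed to have monotonic effects. The binary outcome may also depend monotonically on a context from any finite partially ordered set, such as the level of a co-exposure or the length of follow-up. The condition is stated in terms of flows, and its optimal value is the sharp lower bound on the prevalence of the interaction. With ordered contexts, the tree conditions of VanderWeele and Robins and of VanderWeele and Richardson can all fail although a proportion of the population arbitrarily close to one must exhibit the interaction. For totally ordered contexts the bound is computable in time polynomial in the size of the table, and it has a closed form when at most two exposures are assumed monotonic. For fixed $m$, whether an interaction is forced can be decided in polynomial time with two graded monotonic co-exposures, and is NP-hard to decide with three.

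## 1. Introduction

In Rothman's (1976) account of causation, exposures act synergistically when they are components of one sufficient cause. Sufficient causes are not observed, and even the counterfactual outcomes do not determine them. VanderWeele and Robins (2006, 2008) therefore asked when a set of exposures must appear together in every sufficient cause representation. Their main empirical results (2006, Theorems 4 and 6) are linear inequalities among risks which guarantee this. VanderWeele and Richardson (2012) indexed the inequalities by trees and allowed only some of the exposures to have monotonic effects.

Related work treats survival outcomes (VanderWeele, 2011), categorical and ordinal outcomes (Zaidi and VanderWeele, 2021), and attribution to two exposures (Luo et al., 2026). Ramsahai (2013) and Sjölander et al. (2014) obtained constraints and bounds from polytopes of response types. Linear programming over response types is exact in principle (Balke and Pearl, 1997; Hashimoto et al., 2026), but the number of types is doubly exponential in $m$.

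Each tree inequality certifies an interaction in one specified context, for example at one level of the other causes or at one time. Contexts are often ordered, however. A co-exposure may have a monotonic effect, and an event that has occurred by one time has also occurred by every later time. We show that this order carries information which the tree inequalities miss, and we give a condition that extracts all of it.

Section 2 fixes notation and recalls the earlier conditions. Section 3 gives the necessary and sufficient condition, together with examples in which the earlier conditions fail. Section 4 derives closed forms for totally ordered contexts. Section 5 shows how the difficulty of the problem depends on the number of monotonic co-exposures. Section 6 turns to statistical models and tests, and Section 7 concludes. Proofs are in the Appendix.

## 2. Sufficient Causes and Contexts

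Let $X_1,\dots,X_m$, with $m\ge2$, be the binary exposures whose interaction is in question. Let $\mathcal Z$ be a finite partially ordered set of *contexts*. The binary counterfactual outcome under exposure $x\in\{0,1\}^m$ in context $z$ is $D_{x,z}$, and the pair $(x,z)$ is called a *cell*. We write $\mathbf 1$ for the vector of ones, and $\mathbf 1_{-i}$ or $\mathbf 1_{-ij}$ for that vector with the indicated entries set to zero.

Two cases are of most interest.

- The context lists the values of further causes $X_{m+1},\dots,X_s$. Then $z\le z'$ means that $z'$ arises from $z$ by raising only causes known to have positive monotonic effects.
- The context is a time, and $D_{x,t}=1(T_x\le t)$ for a counterfactual event time $T_x$. Monotonicity in the context is then automatic. Thresholds of an ordinal outcome are handled in the same way.

Let $M\subseteq\{1,\dots,m\}$, possibly empty, index the exposures assumed to have positive monotonic effects in every context. Order the cells by putting $(x,z)\le(x',z')$ when $z\le z'$, $x_i\le x_i'$ for $i\in M$, and $x_i=x_i'$ for $i\notin M$. Let $V$ consist of the cells together with a new least element $\bot$ and a new greatest element $\top$.

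**Definition 1 (Pattern, Population, Table).** A *pattern* is an order-preserving map $d:V\to\{0,1\}$ with $d_\bot=0$ and $d_\top=1$. A *population* is a random pattern $D$. Its *table* is $p_v=E(D_v)$, $v\in V$.

**Definition 2 (Synergism).** A pattern is *synergistic at $z$* if $d_{\mathbf 1,z}=1$ and $d_{\mathbf 1_{-i},z}=0$ for every $i$. It is *synergistic* if this holds for some $z$. The *prevalence* $\theta$ is the probability that $D$ is synergistic.

When the contexts are the values of further binary causes, $X_1,\dots,X_m$ have a sufficient cause interaction if and only if some individual is synergistic (VanderWeele and Richardson, 2012, Theorem 3.2). When the contexts are times, synergism at $t$ is the same criterion for the outcome "event by time $t$".

**Definition 3 (Sharp Bound).** For a table $p$, let $\theta^*(p)$ be the least prevalence among populations with table $p$. We say that $p$ *forces an interaction* if $\theta^*(p)>0$.

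We assume that the table is identified. Under consistency, positivity and no confounding given covariates $C$, the risk $p_{x,z}$ in the stratum $C=c$ is $E(D\mid X=x,Z=z,C=c)$, or $\mathrm{pr}(T\le t\mid X=x,C=c)$ for event times. We work within one stratum. Any population with the right table reproduces the observed distribution when exposure is assigned independently of the pattern. Thus if $\theta^*(p)=0$, the data cannot establish an interaction without further assumptions.

The known sufficient condition is that, for some context $z$ and some spanning tree $\mathcal T$ on $M$,

$$p_{\mathbf 1,z}-\sum_{i=1}^m p_{\mathbf 1_{-i},z}+\sum_{\{i,j\}\in\mathcal T}p_{\mathbf 1_{-ij},z}>0. \tag{1}$$

With $M$ empty this is Theorem 4 of VanderWeele and Robins (2006). With $M=\{1,\dots,m\}$ it is their Theorem 6, whose subordinate sets correspond to spanning trees. For general $M$ it is Theorem 4.11 of VanderWeele and Richardson (2012). One may also apply (1) to a larger set of causes, obtained by adding co-exposures or the choice between two ordered contexts, since an interaction of the larger set implies one of $X_1,\dots,X_m$. We refer to all these applications of (1) as the *earlier conditions*.

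## 3. A Complete Condition for Sufficient Cause Interactions

An individual who is not synergistic must be able to spare some exposure in each minimal context in which joint exposure produces the outcome. The next definition lists the ways in which this can happen.

**Definition 4 (Demand).** A *demand* consists of a set $A$ of pairwise incomparable contexts, possibly empty, and a label $i(z)\in\{1,\dots,m\}$ for each $z\in A$. Its *sources* are $\bot$ and the cells $(\mathbf 1,z)$ such that no $z'\in A$ satisfies $z'\le z$. Its *sinks* are $\top$ and the cells $(\mathbf 1,z)$ and $(\mathbf 1_{-i(z)},z)$ with $z\in A$.

**Definition 5 (Network).** A *link* is a pair $v<v'$ in $V$. Give each link a capacity $w_{vv'}\ge0$. Flow may pass up a link, from $v$ to $v'$, in amount at most $w_{vv'}$, and may pass down any link without limit. We call $w$ a *network* if, for each demand taken separately, a total of one unit can be sent from its sources to its sinks. The *contrast* of $w$ is

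$$\Gamma_w(p)=1-\sum_{v<v'}w_{vv'}\,(p_{v'}-p_v).$$

**Theorem 1.** For every $m\ge2$, every $M$, every finite partially ordered set $\mathcal Z$ and every table $p$,

$$\theta^*(p)=\max_w\Gamma_w(p),$$

where $w$ ranges over networks. In particular, $p$ forces an interaction if and only if some network has a positive contrast.

The maximum is the value of a linear program with $O(KN^2)$ variables and constraints, where $N=2^m|\mathcal Z|$ and $K$ is the number of demands. If $\mathcal Z$ is a chain of $L$ contexts, then $K=mL+1$, so the program has size polynomial in $N$.

**Remark 1.** The proof uses linear programming duality and the max-flow min-cut theorem. Separate flows that share one set of capacities are familiar from directed Steiner tree problems (Wong, 1984), and the division of the patterns among demands follows the disjunctive method of Balas (1998). For a chain, $mL+1$ flows replace a list of at least $2^{\binom m{\lfloor m/2\rfloor}}$ response types.

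**Remark 2.** If $\mathcal Z$ splits into mutually incomparable parts, then $\theta^*$ is the largest of the bounds for the parts. Indeed, optimal populations for the parts can be coupled so that their synergistic subsets are nested. Co-exposures with unrestricted effects can therefore be handled one value at a time.

Theorem 1 contains a simple extension of (1), in the form of the union bound of Hunter (1976) and Worsley (1982).

**Corollary 1.** Fix a context $z$. Label the vertices and edges of a finite tree by elements of $V$, so that each edge label is less than or equal to the labels of both its ends. Suppose that for each $i$ some vertex has a label $(\mathbf 1_{-i},z_i)$ with $z_i\ge z$. Then

$$p_{\mathbf 1,z}-\sum_{\text{vertices}}p_{\text{label}}+\sum_{\text{edges}}p_{\text{label}} \tag{2}$$

is the contrast of a network, and is a lower bound for the probability of synergism at $z$.

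The earlier conditions are cases of (2) in which every $z_i$ equals $z$, with edges labelled $\bot$ joining the causes not assumed monotonic. Allowing the $z_i$ to differ already gives new tests. With three monotonic exposures and two contexts $1<2$, an interaction is present whenever

$$p_{111,1}-p_{011,2}-p_{101,2}-p_{110,1}+p_{001,2}+p_{010,1}>0. \tag{3}$$

**Example 1.** Let $m\ge3$, let all the exposures be monotonic, and let $\mathcal Z=\{1<2\}$. Put $\delta=1/(m-1)$ and define a table by

- $p_{\mathbf 1,1}=p_{\mathbf 1,2}=p_{\mathbf 1_{-m},2}=1$;
- $p_{\mathbf 1_{-i},1}=\delta$ for $i<m$;
- $p_{x,2}=\delta$ whenever $x_m=1$ and $x\ne\mathbf 1$;
- $p_{x,z}=0$ in every other cell.

In context 1 the left side of (1) is zero. In context 2, rooting the tree at $m$ writes it as $p_{\mathbf 1,2}-p_{\mathbf 1_{-m},2}=0$ minus nonnegative terms. The same argument applies when the context is an additional cause, because $p_{\mathbf 1,2}=p_{\mathbf 1,1}$. So every earlier condition fails.

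Now take (2) with $z=1$. Join the vertices $(\mathbf 1_{-i},2)$, $i<m$, in a path with edge labels $(\mathbf 1_{-ij},2)$, and attach $(\mathbf 1_{-m},1)$ by an edge labelled $\bot$. The contrast is $1-(m-1)\delta+(m-2)\delta=1-\delta$. The population $D_v=1(\xi<p_v)$, with $\xi$ uniform, has this prevalence. Hence

$$\theta^*(p)=1-\frac1{m-1}.$$

An interaction can also be forced when no particular context can be shown to contain it.

**Example 2.** Let $m=2$, $M=\{1\}$ and $\mathcal Z=\{1<\dots<2n\}$ with $n\ge2$. Put

$$p_{11,t}=\frac{\lceil t/2\rceil}{n},\qquad p_{01,t}=\frac{\lfloor t/2\rfloor}{n},\qquad p_{10,t}=\frac1n,\qquad p_{00,t}=0.$$

Fix $t$ and let $\xi$ be uniform. For every $s$, set $D_{x,s}=1(\xi<p_{x,s})$ for $x\neq10$, and $D_{10,s}=1(p_{11,t}-1/n\le\xi<p_{11,t})$. This population has table $p$ and no synergism at $t$. Consequently every valid condition that certifies synergism in a specified context fails. This includes (1) and (2).

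Now, reading $(x,0)$ as $\bot$, put unit capacity on the following links:

- $(01,t-1)<(01,t)$ for odd $t$;
- $(11,t-1)<(11,t)$ for even $t$;
- $\bot<(10,2n)$ and $(11,2n)<\top$.

Consider the demand with $A=\{t\}$. If $t$ is even, the link ending at $(11,t)$ meets it. If $t$ is odd and the label is 1, flow goes down from $(11,t-1)$ to $(01,t-1)$ and up to $(01,t)$. If the label is 2, it goes up to $(10,2n)$ and down to $(10,t)$. The link to $\top$ meets the empty demand.

Only the link $\bot<(10,2n)$ has a nonzero risk difference, so $\theta^*(p)\ge1-1/n$. Theorem 2 below shows that equality holds.

## 4. Sufficient Cause Interactions and Event Times

Let $\mathcal Z=\{1<\dots<L\}$. A pattern is then described by the first levels $T_x\in\{1,\dots,L,\infty\}$ at which the outcome occurs. Write $T$ for $T_{\mathbf 1}$ and $T_{-i}$ for $T_{\mathbf 1_{-i}}$. Synergism is the event $T<\min_iT_{-i}$.

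When at most two exposures are assumed monotonic, the linear program can be solved explicitly. Relabel so that $M$ is $\emptyset$, $\{1\}$ or $\{1,2\}$. Put

$$u_t=p_{\mathbf 1,t},\quad a_t=p_{\mathbf 1_{-1},t},\quad b_t=p_{\mathbf 1_{-2},t},\quad e_t=p_{\mathbf 1_{-12},t},\quad r_t=\sum_{i\notin M}p_{\mathbf 1_{-i},t},$$

all of which are taken to be zero at $t=0$. Write $\Delta u_t=u_t-u_{t-1}$, and similarly for other sequences. For $0\le s<t\le L$ define

$$\kappa(s,t)=\begin{cases}0,&M=\emptyset,\\ \min\{u_t-u_s,\ a_t-a_s\},&M=\{1\},\\ \min\{u_t-u_s,\ a_t-a_s+b_t-b_s,\ a_t+b_t-e_t-\max(a_s,b_s)\},&M=\{1,2\}.\end{cases}$$

Let $G_t$ be the minimum of $\sum_{l=1}^k\kappa(t_{l-1},t_l)$ over sequences $0=t_0<\dots<t_k\le L$ with $t_k\ge t$. In particular $G_0=0$.

**Theorem 2.** Suppose that $\mathcal Z$ is a chain and $|M|\le2$. For every $m\ge2$ and every table $p$,

$$\theta^*(p)=\max_{0\le t\le L}\,(u_t-r_t-G_t).$$

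For $M=\{1\}$ the finest sequence is optimal, and so

$$\theta^*(p)=\max_{0\le t\le L}\Big\{\sum_{s=1}^t(\Delta u_s-\Delta a_s)^+-r_t\Big\}. \tag{4}$$

Condition (1) compares $r_t$ with the net excess risk $u_t-a_t$. Formula (4) compares it with the sum of all increases in that excess. Thus a single monotonicity assumption, which adds nothing to (1), can be decisive when the outcome is followed over time.

For $m=2$ with both exposures monotonic, $\theta^*(p)$ is the maximum, over partitions of $(0,L]$ into intervals $(s,t]$, of the sum of the terms $u_t-u_s-\kappa(s,t)$. Each positive term is a two-way or three-way contrast of the form (1). In this case the earlier conditions, applied to all pairs of levels, detect everything that is detectable, and the gain lies in the bound on the prevalence.

Sufficient conditions for two exposures and specified categories of an ordinal outcome are due to Zaidi and VanderWeele (2021). The contribution of Theorem 2 is the best combination over all levels and the proof that it is attained.

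**Corollary 2.** Let the $T_x$ take values in $[0,\infty]$, with distribution functions $F_x$ compatible with the monotonic effects in $M$. Among joint distributions with these margins that obey those monotonic effects, the least value of $\mathrm{pr}(T<\min_iT_{-i})$ is the supremum of $\theta^*$ over finite grids of times. If $M=\{1\}$ and the $F_x$ have densities $f_x$ on $[0,\infty)$, this value is

$$\sup_{t\ge0}\Big\{\int_0^t\big(f_{\mathbf 1}(s)-f_{\mathbf 1_{-1}}(s)\big)^+\,ds-\sum_{i\ge2}F_{\mathbf 1_{-i}}(t)\Big\}.$$

## 5. Sufficient Cause Interactions and Several Monotonic Co-exposures

With several graded monotonic co-exposures, $\mathcal Z$ is a product of chains, and the number of demands can be exponential in the size of the table. The next result shows when such growth can be avoided. Tables are taken to have rational entries in the statements about running time.

**Theorem 3.** Fix $m\ge2$ and $M$.

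(i) For $\mathcal Z$ a product of two chains, whether a table forces an interaction can be decided in polynomial time.

(ii) For $\mathcal Z$ a product of three chains, this question is NP-hard. It is also NP-hard for $\mathcal Z=\{0,1\}^k$ with $k$ unrestricted, even though the input is the entire table.

(iii) Let $\mathcal Z=\{0,\dots,4n\}^3$, or let $\mathcal Z=\{0,1\}^{4l}$ and $n=\binom{2l}{l}$. Any linear system, with or without auxiliary variables, that describes the tables with $\theta^*(p)=0$ has at least $1.5^n$ inequalities.

With $k$ binary monotonic co-exposures there are at most $(m+1)^{2^k}$ demands. Part (iii) shows that every complete system of linear conditions must have doubly exponential size in $k$.

The proof embeds the correlation polytope, whose valid inequalities include Bell's inequalities. A connection between Bell's inequality and causal interactions was found by Robins, VanderWeele and Gill (2015). That monotone couplings behave differently on chains and on other partial orders is the theme of Fill and Machida (2001).

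## 6. Sufficient Cause Interactions and Statistical Models

Network contrasts are linear in the risks, so they translate into restrictions on linear risk models. Take three monotonic exposures and two contexts, with the saturated model

$$p_{x,t}=\sum_{S\subseteq\{1,2,3\}}\{\beta_S+\gamma_S1(t=2)\}\prod_{i\in S}x_i.$$

One of the three-way conditions of VanderWeele and Robins (2006) in context 1 is $\beta_{123}>\beta_1$. Condition (3) is

$$\beta_{123}>\beta_1+(\gamma_\emptyset+\gamma_1+\gamma_2+\gamma_3+\gamma_{13}+\gamma_{23}).$$

It is the weaker requirement whenever the sum in parentheses is negative, as it is in Example 1.

All the networks can be tested together. Form simultaneous confidence intervals for the risks, with coverage at least $1-\alpha$. Minimize $\theta^*$ over the tables lying within them, reporting zero if there are none. The result is a lower confidence bound for $\theta$ with coverage at least $1-\alpha$.

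The function $\theta^*$ is continuous, being the maximum of the finitely many contrasts of extreme networks. Suppose that the intervals shrink to the true risks and contain some table with probability tending to one. Then the power tends to one whenever $\theta^*(p)>0$. When $\theta^*(p)=0$, no valid level $\alpha$ test has power above $\alpha$.

## 7. Concluding Remarks

Given the monotonicity assumptions and an identified table, Theorem 1 settles whether the data can establish a sufficient cause interaction and how common it must be. The strict improvements in our examples come from the order on the contexts. When there is no such order the theorem remains exact, but we claim no improvement on (1).

Several limitations remain. Monotonic effects are assumptions about every individual and cannot be verified from the table. The exposures whose interaction is tested are binary. For ordered contexts and three or more monotonic exposures we give a linear program but no closed form. Finally, a table with $\theta^*(p)=0$ does not show that synergism is absent.

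## Appendix

For a pattern $d$ put $c_w(d)=\sum_{v<v'}w_{vv'}(d_{v'}-d_v)$, which is nonnegative.

**Lemma 1.** Let $f:V\to[0,\infty)$ be order-preserving with $f_\bot=0$. Then $f$ is a nonnegative combination of patterns with total weight $f_\top$. In particular, the tables are exactly the order-preserving maps with $p_\bot=0$ and $p_\top=1$.

*Proof.* For $0\le\xi<f_\top$ the map $v\mapsto1(\xi<f_v)$ is a pattern. Integrating over $\xi$ gives $f$. ∎

**Lemma 2.** Capacities $w\ge0$ form a network if and only if $c_w(d)\ge1$ for every pattern $d$ that is not synergistic.

*Proof.* We first show that a pattern is not synergistic if and only if, for some demand, it is 0 on the sources and 1 on the sinks.

Suppose $d$ is not synergistic. Let $A$ be the set of minimal elements of $\{z:d_{\mathbf 1,z}=1\}$, and for $z\in A$ choose $i(z)$ with $d_{\mathbf 1_{-i(z)},z}=1$. This demand has the required property. Conversely, suppose $d$ is 0 on the sources and 1 on the sinks of a demand. If $z\ge z'$ for some $z'\in A$, then $d_{\mathbf 1_{-i(z')},z}=1$. Otherwise $d_{\mathbf 1,z}=0$. So $d$ is not synergistic at any $z$.

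Now fix a demand. Downward flow is unlimited, so a cut separating sources from sinks has finite capacity exactly when its sink side is closed upwards. The indicator of such a sink side is a pattern $d$ that is 0 on the sources and 1 on the sinks, and every such pattern arises in this way. The capacity of the cut is $c_w(d)$. The max-flow min-cut theorem (Ford and Fulkerson, 1956) completes the proof. ∎

**Proof of Theorem 1.** For any population with table $p$ and any network $w$, Lemma 2 gives

$$1-\theta\le E\{c_w(D)\}=1-\Gamma_w(p).$$

Hence $\theta^*(p)\ge\max_w\Gamma_w(p)$.

By Lemma 2, $1-\max_w\Gamma_w(p)$ is the minimum of $\sum w_{vv'}(p_{v'}-p_v)$ subject to $w\ge0$ and $c_w(d)\ge1$ for all non-synergistic $d$. The dual program maximizes $\sum_d\mu(d)$, over weights $\mu\ge0$ on the non-synergistic patterns, subject to

$$\sum_d\mu(d)(d_{v'}-d_v)\le p_{v'}-p_v\qquad\text{for every link }v<v'.$$

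The first program is feasible with unit capacity on $\bot<\top$, and the second is feasible with $\mu=0$. Both optima are therefore attained, with a common value $\rho$.

For an optimal $\mu$, the dual constraints say that $f=p-\sum_d\mu(d)d$ is order-preserving. Also $f_\bot=0$ and $f_\top=1-\rho$. By Lemma 1, $f$ is a combination of patterns with total weight $1-\rho$. Adding these weights to $\mu$ gives a population with table $p$ and prevalence at most $1-\rho=\max_w\Gamma_w(p)$.

Finally, there are $O(N^2)$ links. Using the capacities and one flow per demand as variables gives a program of the stated size. In a chain, $A$ is empty or a single context, so $K=mL+1$. ∎

**Proof of Corollary 1.** Root the tree. For a vertex $j$ with label $v_j$, let $v_j^-$ be the label of the edge to its parent, or $\bot$ if $j$ is the root. Put one unit of capacity on $v_j^-<v_j$ whenever these two elements differ, and one unit on $(\mathbf 1,z)<\top$. Add the capacities if links coincide. Then $\Gamma_w(p)$ equals (2).

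Let $d$ be a pattern that is not synergistic at $z$. If $d_{\mathbf 1,z}=0$, the link to $\top$ gives $c_w(d)\ge1$. Otherwise $d_{\mathbf 1_{-i},z}=1$ for some $i$, so $d_{v_j}=1$ for some vertex $j$. Choose such a vertex nearest the root. Then $d_{v_j^-}=0$, and again $c_w(d)\ge1$. Lemma 2 shows that $w$ is a network, and taking expectations gives the bound at $z$. ∎

**Proof of Theorem 2.** Put $W=\min_{i\in M}T_{-i}$ and $R=\min_{i\notin M}T_{-i}$, with an empty minimum equal to $\infty$. Then $T\le W$, and synergism is the event $T<\min(W,R)$. Let $\vartheta$ denote the maximum in the theorem.

*Lower bound.* We claim that $\mathrm{pr}(s<T=W\le t)\le\kappa(s,t)$. The probability is at most $u_t-u_s$, and at most $\sum_{i\in M}\mathrm{pr}(s<T_{-i}\le t)$. When $M=\{1,2\}$ we also have

$$\mathrm{pr}(W\le t)\le a_t+b_t-e_t,\qquad \mathrm{pr}(W\le s)\ge\max(a_s,b_s).$$

This proves the claim. Summing over a sequence of intervals gives $\mathrm{pr}(T=W\le t)\le G_t$. Moreover $\mathrm{pr}(R\le t)\le r_t$. An individual with $T\le t$, $T\ne W$ and $R>t$ is synergistic, so $\theta\ge u_t-G_t-r_t$ for every $t$.

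We now construct a population with $\theta\le\vartheta$, on an atomless probability space enlarged as needed. We use Strassen's (1965) theorem: two distributions on a finite partially ordered set have an increasing coupling if the second gives at least as much mass as the first to every upward closed set.

*Step 1: increments of $G$.* For $s<t$,

$$0\le G_t-G_s\le\kappa(s,t). \tag{5}$$

The first inequality follows from the definition. For the second, note that $\kappa$ is nonnegative and is nonincreasing in its first argument. Take an optimal sequence for $G_s$, ending at $s'\ge s$. If $s'\ge t$, then $G_t\le G_s$. Otherwise, appending $t$ gives $G_t\le G_s+\kappa(s',t)\le G_s+\kappa(s,t)$.

*Step 2: the variable $W$.* We construct the times $T_x$ for those $x\ne\mathbf 1$ whose zeros all lie in $M$, so that the distribution function $h$ of $W$ satisfies

$$h_t\le u_t,\qquad \Delta h_t\ge\Delta G_t. \tag{6}$$

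If $M=\emptyset$, take $h=0$. If $M=\{1\}$, take $h=a$ and use (5). If $M=\{1,2\}$, set $h_0=0$ and

$$h_t=\max\{a_t,\ b_t,\ h_{t-1}+\Delta G_t\}=\max_{0\le s\le t}\{\max(a_s,b_s)+G_t-G_s\}.$$

The second expression, together with (5) and the monotonicity of the table, gives $h_t\le u_t$ and $h_t\le a_t+b_t-e_t$. The first expression, together with (5) and $h_{t-1}\ge\max(a_{t-1},b_{t-1})$, gives $\Delta G_t\le\Delta h_t\le\Delta a_t+\Delta b_t$.

Let $\pi_t$ put the masses

$$1-h_t,\qquad h_t-b_t,\qquad h_t-a_t,\qquad a_t+b_t-h_t$$

on $00,10,01,11$ respectively. These masses are nonnegative. The nonempty proper upward closed sets have masses $a_t+b_t-h_t$, $a_t$, $b_t$ and $h_t$, each nondecreasing in $t$. By Strassen's theorem there is an increasing Markov chain with margins $\pi_t$.

Let $T_{-1}$ and $T_{-2}$ be the first levels at which the two coordinates of this chain equal one. They have distribution functions $a$ and $b$, and their minimum has distribution function $h$. Their maximum has distribution function $a+b-h\ge e$. We may therefore adjoin $T_{\mathbf 1_{-12}}\ge\max(T_{-1},T_{-2})$ with distribution function $e$.

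*Step 3: the variable $T$.* By (6), choose an event $H\subseteq\{W\le L\}$ with $\mathrm{pr}(H,W=t)=\Delta G_t$ for each $t$. Set $T=W$ on $H$.

On the complement of $H$, the cumulative masses of $W$ are $h_t-G_t$, and those required of $T$ are $u_t-G_t$. Both sequences are nondecreasing, by (5) and (6), and the second dominates the first. A quantile coupling on the complement, with the remaining mass at $\infty$, gives $T\le W$ with distribution function $u$. In particular,

$$\mathrm{pr}(H^c,\ T\le t)=u_t-G_t .$$

Only individuals in $H^c\cap\{T\le L\}$ can be synergistic. If every exposure is in $M$, this gives $\theta\le u_L-G_L\le\vartheta$ and the construction is complete.

*Step 4: the exposures outside $M$.* Choose $\xi$ uniform on $[0,1)$ so that $H^c\cap\{T\le t\}=\{\xi<u_t-G_t\}$ for every $t$. We build the sets $\{T_{-i}\le t\}$, $i\notin M$, level by level, using the idea of maximal dependence of Lai and Robbins (1976).

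At level $t$, each of these sets must grow by a prescribed probability. Take the sets in turn. Spend each increment first on the part of $\{\xi\ge\vartheta\}$ not yet covered by any of them, in increasing order of $\xi$. Once that part is exhausted, spend the remainder on any individuals not yet in the set concerned. The margins are then correct, and

$$\{R\le t\}\supseteq\{\vartheta\le\xi<\vartheta+r_t\}.$$

Since $u_t-G_t\le\vartheta+r_t$, every individual in $H^c$ with $T=t$ and $\xi\ge\vartheta$ has $R\le t$. Hence $\theta\le\vartheta$.

It remains to fill in the other cells. The order compares only exposure vectors that agree outside $M$, so it divides the cells into unrelated blocks. The block containing $\mathbf 1$ was built in Steps 2 and 3. Every other block contains at most one of the vectors $\mathbf 1_{-i}$. For each such block, take a population with the required table from Lemma 1. Draw it conditionally on the value of $T_{-i}$ already constructed, if the block contains one. This preserves all margins and order relations, and does not change $\theta$. ∎

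**Proof of Corollary 2.** Synergism at a grid time implies $T<\min_iT_{-i}$. The supremum over grids is therefore a lower bound.

For attainment, take increasing finite grids whose union is dense in $[0,\infty)$. Round each time up to the next grid point, or to $\infty$ if there is none, and choose an optimal population for each grid. By compactness of $[0,\infty]^{2^m}$, a subsequence of these joint distributions converges weakly.

The limit has margins $F_x$. It obeys the monotonicity restrictions, because they define a closed set. The event $T<\min_iT_{-i}$ is open, so its limiting probability is at most the lower limit of the grid bounds.

The last formula follows from (4), since the integral is the positive variation of $F_{\mathbf 1}-F_{\mathbf 1_{-1}}$ on $[0,t]$. ∎

**Proof of Theorem 3.** For (i), let the chains have lengths $L$ and $L'$. Fixing the first coordinate of the context gives a *slice* of a pattern, and there are at most $(L'+1)^{2^m}$ possible slices. A pattern is a pointwise increasing sequence of $L$ slices. It is non-synergistic exactly when each slice is.

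Form a graph with $L$ layers, each consisting of the non-synergistic slices. Join slices in consecutive layers when they are pointwise ordered. The non-synergistic patterns are the paths through all the layers. Mixtures of these paths give exactly the unit flows, and the table is a linear function of the flow. For fixed $m$, the question whether $\theta^*(p)=0$ is thus a linear feasibility problem of polynomial size.

For (ii) and (iii), let

$$\mathrm{COR}(n)=\operatorname{conv}\{(\alpha_i\alpha_j)_{1\le i\le j\le n}:\alpha\in\{0,1\}^n\}.$$

Deciding membership in $\mathrm{COR}(n)$ is NP-hard (Pitowsky, 1991). Every linear description of it, allowing auxiliary variables, has at least $1.5^n$ inequalities (Kaibel and Weltge, 2015). We write $q_{ji}=q_{ij}$.

Let $I=\{\mathrm{lo},1,\dots,n,\mathrm{hi}\}$, where lo is least, hi is greatest, and $1,\dots,n$ are incomparable. Suppose that $\phi,\psi:\mathcal Z\to I$ are order-preserving and satisfy the following for all $1\le i,j\le n$.

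(a) Each of $\phi^{-1}(i)$ and $\psi^{-1}(j)$ is connected by comparabilities within itself.

(b) Some context with $(\phi,\psi)=(i,j)$ lies above a context with values $(i,\mathrm{lo})$ and above a context with values $(\mathrm{lo},j)$.

For $\alpha\in\{0,1\}^n$, put $\alpha_{\mathrm{lo}}=0$, $\alpha_{\mathrm{hi}}=1$ and

$$d^\alpha_{x,z}=x_3\cdots x_m\,\max\{x_1\alpha_{\phi(z)},\ x_2\alpha_{\psi(z)}\},$$

where an empty product is one. This is a non-synergistic pattern for any $M$. In terms of $q_{ij}=\alpha_i\alpha_j$, each entry has one of the forms $0$, $1$, $q_{ii}$ or $q_{ii}+q_{jj}-q_{ij}$. These expressions define an affine map $q\mapsto P(q)$ for all real $q$. We claim that

$$P(q)\text{ is a table with }\theta^*=0\iff q\in\mathrm{COR}(n). \tag{7}$$

If $q\in\mathrm{COR}(n)$, a mixture of the patterns $d^\alpha$ has table $P(q)$.

Conversely, let $D$ have table $P(q)$ and prevalence zero. All the following relations hold almost surely. Ordered binary variables with the same mean are equal. By (a), $D_{\mathbf 1_{-2},z}$ therefore equals a single variable $A_i$, of mean $q_{ii}$, throughout $\phi^{-1}(i)$. Likewise $D_{\mathbf 1_{-1},z}$ equals a single variable $B_j$, of mean $q_{jj}$, throughout $\psi^{-1}(j)$.

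For $k\ge3$ we have $D_{\mathbf 1_{-k},z}=0$. The absence of synergism then gives

$$D_{\mathbf 1,z}\le\max(D_{\mathbf 1_{-2},z},D_{\mathbf 1_{-1},z}).$$

In a context with values $(i,\mathrm{lo})$ this reads $D_{\mathbf 1,z}\le A_i$. The means agree, so equality holds. Similarly $D_{\mathbf 1,z}=B_j$ in a context with values $(\mathrm{lo},j)$.

In the context supplied by (b), monotonicity in $z$ now gives $D_{\mathbf 1,z}=\max(A_i,B_j)$. Taking means yields $E(A_iB_j)=q_{ij}$. The case $i=j$ forces $A_i=B_i$. Thus $q_{ij}=E(A_iA_j)$, which proves (7).

It remains to construct $\phi$ and $\psi$.

*Three chains.* On $\{0,\dots,4n\}^3$ put $\sigma(z)=z_1+z_2+z_3-4n$. Set $\phi(z)=i$ if $\sigma(z)\in\{0,1\}$ and $z_1=2i$ with $1\le i\le n$. In all other cases set $\phi(z)=\mathrm{lo}$ if $\sigma(z)\le0$, and $\phi(z)=\mathrm{hi}$ if $\sigma(z)\ge1$. Define $\psi$ in the same way from $z_2$.

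Suppose $z<z'$ with $\phi(z)\ne\mathrm{lo}$ and $\phi(z')\ne\mathrm{hi}$. Then $\sigma(z)=0$ and $\sigma(z')=1$. The first coordinates are both even and differ by at most one, so $\phi(z)=\phi(z')$. Hence $\phi$ is order-preserving, and so is $\psi$.

The set $\phi^{-1}(i)$ is the zigzag path on which $z_1=2i$ and $z_2+z_3\in\{4n-2i,\,4n-2i+1\}$. This and the corresponding statement for $\psi$ give (a). For (b), take $(2i,\,2j,\,4n+1-2i-2j)$ and lower its second or its first coordinate by one.

*Binary co-exposures.* On $\{0,1\}^{4l}$, with $n\le\binom{2l}l$, enumerate $n$ vectors of length $2l$ having exactly $l$ ones. Set $\phi(z)=i$ if the first half of $z$ is the $i$th of these vectors. Set $\phi(z)=\mathrm{hi}$ if that half has more than $l$ ones, and $\phi(z)=\mathrm{lo}$ otherwise. Define $\psi$ from the second half.

These maps are order-preserving. Property (a) holds because the other half of $z$ is free. Property (b) follows by replacing either half with zeros. For the least admissible $l$, the table has size polynomial in $n$.

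In both cases $P(q)$ can be computed, and checked to be a table, in polynomial time. If it is not a table, then $q\notin\mathrm{COR}(n)$. Thus (7) proves (ii). Substituting $p=P(q)$ into a linear description of the tables with $\theta^*=0$ gives a description of $\mathrm{COR}(n)$ with no more inequalities. This proves (iii). ∎
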